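# Proportional marginal variance decomposition in linear regression: exponential sample complexity, NP-hardness and a tractable substitute

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional marginal variance decomposition (PMVD) divides the explained variance among $M$ regressors by averaging over their orderings with weights that reward good fit. Unlike the `lmg` measure, it gives no share to a variable with zero coefficient. We determine its cost for designs whose covariance eigenvalues lie in $[1-s,1+s]$, where $s\in(0,1)$ is fixed and may be arbitrarily small. With Gaussian errors, deterministic or Gaussian regressors and a signal-to-noise ratio of constant order, estimating the shares to a small fixed accuracy takes $\exp(\Theta(M))$ observations in the worst case. Computing them to such accuracy from exactly known parameters is NP-hard. For the same designs, a weighted Shapley decomposition also excludes spurious variables and can be approximated in randomized polynomial time. It is consistently estimable from $n$ observations if $M\log^2 n=o(n)$. For Gaussian regressors of which at most $K$ are relevant, $K^2\log M=o(n)$ suffices.

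**Keywords:** Variable importance; Proportional value; Random subspace method; Minimax estimation; Computational complexity

## 1. Introduction

Assigning importance to a large number of correlated regressors is a basic task of applied regression. The usual approach enters the variables one at a time and averages the increments of $R^2$ over orderings; see Grömping (2007) for a review. Equal weights give the `lmg` measure, which is a Shapley value. It can give a large share to a spurious variable that is merely correlated with the relevant ones.

Feldman (2005) removed this defect by weighting each ordering according to the fit of all the nested models it generates. The result, PMVD, is the proportional value of a cooperative game (cf. Ortmann, 2000). Its shares are nonnegative and add up to the whole. They vanish for spurious variables (*exclusion*) and are positive for relevant ones (*inclusion*). Herin et al. (2024) carried the construction over to global sensitivity analysis under the name of proportional marginal effects; see also Cho and Joseph (2026).

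Mielniczuk and Teisseyre (2014) considered both measures too expensive for large $M$. They proposed a random subspace method (RSM) in which an increment of $R^2$ is multiplied by a single goodness-of-fit factor. Their examples show that a spurious variable can take over the role of omitted ones, and they proved correct ordering by the RSM for uncorrelated regressors.

This leaves open whether full weighting by fit is really out of reach. For `lmg` the obstacle is only apparent, as orderings can be sampled (Castro et al., 2009). For PMVD the standard algorithm is a recursion over all $2^M$ subsets, and simulations show greater sampling variability than for `lmg` (Grömping, 2007). We know of no earlier result on the complexity of approximating PMVD, or on how the sample size it needs grows with $M$.

We settle both questions for well-conditioned designs, up to constants in the exponents. PMVD requires exponentially many observations, and exponentially many suffice (Theorem 1). It is also NP-hard to approximate (Theorem 2). Both obstructions occur for nearly orthogonal regressors, and they have a common cause: the weights implicitly solve a penalized subset selection problem (Proposition 1). We then show that exclusion itself is cheap. Drawing orderings with probabilities given by the squared standardized coefficients preserves the four properties above and yields stable shares (Theorem 3).

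Section 2 deals with estimation of PMVD and Section 3 with its computation. The substitute is studied in Section 4. All proofs are in the Appendix.

We now fix the setup. The data follow the model
$$\mathbf Y=\mathbf X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\mathbf I),$$
where $\mathbf X$ is $n\times M$ and $M\ge2$. Either $\mathbf X$ is deterministic and $\Sigma=n^{-1}\mathbf X'\mathbf X$, or its rows are independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$. In both cases $\mathbf x$ denotes an $N(0,\Sigma)$ vector.

Let $\mathcal S_s$ be the set of symmetric matrices with eigenvalues in $[1-s,1+s]$, and put $\kappa=(1+s)/(1-s)$. Let $\Theta_s$ consist of the pairs $(\Sigma,\beta)$ with $\Sigma\in\mathcal S_s$ and $1/2\le\|\beta\|\le2$. Unmarked norms are Euclidean or operator norms. Constants $C$ depend only on $s$ unless stated otherwise.

The explained variance lost by omitting a set $A\subset[M]=\{1,\dots,M\}$ is
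$$w(A)=\min\{b'\Sigma b:\ b_A=\beta_A\}=\beta_A'\big[(\Sigma^{-1})_{AA}\big]^{-1}\beta_A .$$
For $\Sigma\in\mathcal S_s$ and $\beta_A\neq0$,
$$h(A):=w(A)/\|\beta_A\|^2\in[1-s,1+s].\tag{1}$$
For an ordering $r$, let $A_k$ be the set of its last $k$ variables. If $A_k\setminus A_{k-1}=\{i\}$, the contribution of $x_i$ is $\Delta_i(r)=w(A_k)-w(A_{k-1})$. The PMVD weights and normalized shares are
$$Q(r)\propto\prod_{k=1}^M\frac1{w(A_k)},\qquad p_i=\frac{\mathbf E_Q\Delta_i}{w([M])}.\tag{2}$$
They do not change when $\beta$ is multiplied by a nonzero constant. If some, but not all, coefficients vanish, $p$ is defined by continuity; the limit is shown to exist in A.3. We write $p(V)=\sum_{i\in V}p_i$. The sample PMVD $\hat p$ is computed from $\hat\Sigma=n^{-1}\mathbf X'\mathbf X$ and the least squares estimator $\hat\beta$.

## 2. Variable importance assessment using fit-weighted orderings

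We begin with two descriptions of (2). The first follows from the potential formula for the proportional value (Feldman, 2005; Ortmann, 2000). The second compares $Q$ with the ranking model of Plackett (1975).

**Lemma 1.** *Assume that all $\beta_i\ne0$.*

(i) *The share $p_i$ is the $Q$-probability that $x_i$ enters first.*

(ii) *Under $P_0$, let $\tau_1,\dots,\tau_M$ be independent exponential variables with rates $\beta_i^2$, and enter the regressors in increasing order of $\tau_i$. Then $Q$ is the law of the ordering under the measure whose density with respect to $P_0$ is proportional to $\prod_k h(A_k)^{-1}$.*

Each factor of this density is bounded, but there are $M$ of them. A variable that improves all the nested fits can therefore be promoted by an exponentially large factor.

To describe this effect we consider *proxy designs*. There are $L$ independent standard normal *primary* regressors, and $\xi$ is their sum divided by $\sqrt L$. The remaining $N$ regressors are *proxies*
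$$x_i=a_i\xi+z_i,\qquad i\in V,$$
where $z\sim N(0,\Psi)$ is independent of the primary regressors. The primary regressors have coefficients $1$, and the proxies have $\beta_i^2=e^{-\lambda_i}$ with $0\le\lambda_i<\infty$. For $I\subset V$ put
$$g(I)=a_I'\Psi_{II}^{-1}a_I,\qquad \Phi(x)=\int_0^1\log(1+ux)\,du,\qquad F(I)=\sum_{i\in I}\lambda_i-L\,\Phi(g(I)).$$
Thus $g(I)$ is the information about $\xi$ carried by the proxies in $I$, and $F$ is a penalized selection criterion.

**Proposition 1.** *Consider a proxy design with $\Sigma\in\mathcal S_s$ and $1\le N\le L/3$. There is a random set $I\subset V$ such that*
$$\mathbf EF(I)\le\min F+C\sqrt{NL},\qquad \Big|p(V)-\mathbf E\frac{g(I)}{1+g(I)}\Big|\le C\sqrt{N/L}.\tag{3}$$
*Moreover, if $V_0\subset V$ and $z_{V_0}$ is independent of $z_{V\setminus V_0}$, then*
$$p(V_0)\le g(V_0)+C\sqrt{N/L}.\tag{4}$$

The gain from promoting a proxy is proportional to $L$, whereas the penalty is only logarithmic in its coefficient.

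**Example 1.** Take $L=M-1$ and one proxy $x_1=s\xi+z_1$ with $\operatorname{var}(z_1)=1-s^2$. Then $\Sigma$ is a correlation matrix with eigenvalues $1-s$, $1$ and $1+s$. This is a many-variable analogue of Example 1 of Mielniczuk and Teisseyre (2014). Here $g(\{1\})=s^2/(1-s^2)$, so $F(\{1\})=\lambda_1-L\theta(s)$, where
$$\theta(s)=\frac1{s^2}\log\frac1{1-s^2}-1>0 .$$
By (3), the share of $x_1$ drops from about $s^2$ to about $0$ as $\lambda_1/L$ crosses $\theta(s)$. Exclusion takes effect only when $\beta_1$ is exponentially small.

The next theorem shows that no estimator escapes this instability, and that no design in $\mathcal S_s$ is more than exponentially unstable.

**Theorem 1.** *Fix $s\in(0,1)$ and let $n\to\infty$ with $M<n$. The following statements hold for both deterministic and random $\mathbf X$.*

(i) *If $\limsup M^{-1}\log n<\theta(s)$, then all estimators $\tilde p_1$, even those that use $\Sigma$, satisfy*
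$$\liminf\ \sup_{\Theta_s}\mathbf E|\tilde p_1-p_1|\ge s^2/2 .$$

(ii) *Uniformly over $\Theta_s$,*
$$\|\hat p-p\|_1=O_P\big((3\kappa)^{2M}n^{-1/2}\big).$$

Since $e^{\theta(s)}\ge\kappa/(4e)$, both exponents are of order $M\log\kappa$ when $\kappa\ge2$. We do not determine the best constant. As $s\to1$, the bound in (i) approaches the risk of always reporting $1/2$.

For the sample PMVD in Example 1 the threshold is exact.

**Corollary 1.** *In the design of Example 1, let $\beta_1=0$ and $\beta_j=L^{-1/2}$ for $j>1$. Assume that $M\to\infty$ and $M^4/n\to0$.*

(i) *If $\limsup M^{-1}\log n<\theta(s)$, then $\hat p_1\to s^2$ and $\max_{j>1}\hat p_j\to0$ in probability.*

(ii) *If $\liminf M^{-1}\log n>\theta(s)$, then $\hat p_1\to0$ in probability.*

Below the threshold, the only spurious variable is ranked first. For $s=0.8$ we have $\theta(s)\approx0.596$, and $e^{\theta(s)M}$ is about $10^{26}$ at $M=100$.

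**Remark 1.** No weighting of orderings can give a spurious variable more than $s^2$. Let $\beta_i=0$, let $A\ni i$ and put $\Gamma=[(\Sigma^{-1})_{AA}]^{-1}\in\mathcal S_s$. The coordinate vector $e_i$ is orthogonal to $\beta_A$, so Wielandt's inequality gives
$$w(A)-w(A\setminus\{i\})=(e_i'\Gamma\beta_A)^2/\Gamma_{ii}\le s^2w(A)\le s^2w([M]).$$
Thus in Corollary 1(i) the sample PMVD violates exclusion by the largest possible amount.

## 3. Computational complexity

Suppose now that there is no sampling error. The input is a rational matrix $\Sigma\in\mathcal S_s$ and a rational vector $\beta$ with nonzero coordinates.

**Theorem 2.** *Fix $s\in(0,1)$.*

(i) *For every $\epsilon\in(0,s^2/2)$ it is NP-hard to distinguish $p_1\le\epsilon$ from $p_1\ge s^2-\epsilon$.*

(ii) *There are $\epsilon_0>0$ and $C_0$, depending on $s$, such that it is NP-hard to find $\tilde p$ with $\|\tilde p-p\|_1\le\epsilon_0$, even when $\max_i|\beta_i|\le C_0\min_i|\beta_i|$.*

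(iii) *Under the gap exponential time hypothesis, neither task can be performed in time $2^{o(M)}$ times a polynomial of the input length.*

The hypothesis in (iii) concerns 3-CNF formulas with linearly many clauses. It states that, for some fixed $\eta>0$, exponential time is needed to distinguish satisfiable formulas from those in which every assignment violates a fraction $\eta$ of the clauses (Dinur, 2016). Under it, the recursion over all subsets is optimal up to the constant in the exponent, even for approximate answers.

Subset selection is known to be NP-hard (Natarajan, 1995). The point of Theorem 2 is that an average over orderings inherits this difficulty. The proof of (i) uses one exponentially small coefficient, written with $O(M)$ bits. Part (ii) shows that hardness persists without such coefficients.

**Remark 2.** For the function $\mathbf x'\beta$ of Gaussian inputs, $w(A)/w([M])$ is the total Sobol' index of $A$. Hence $p$ is the vector of proportional marginal effects of Herin et al. (2024), and Theorems 1 and 2 apply to these effects in the Gaussian linear model.

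## 4. Weighted random order method

Lemma 1(ii) suggests a remedy: keep the reference law $P_0$ and drop the density. Put $\omega_i=\beta_i^2\Sigma_{ii}$. Draw the relevant variables successively, without replacement, with probabilities proportional to $\omega_i$, and place the spurious ones last. Define
$$q_i=\mathbf E\Delta_i/w([M]).$$

This is a weighted Shapley value (Kalai and Samet, 1987). It is close to the proportional Shapley value of Béal et al. (2018), which would use the weights $w(\{i\})$. Unequal, data-dependent drawing probabilities also appear in the weighted RSM of Mielniczuk and Teisseyre (2014). Our contribution here is the stability bound below.

The shares $q_i$ are nonnegative, sum to one and do not depend on the units of the regressors. Spurious variables receive zero and do not affect the other shares. A relevant variable receives a positive share, because it is the last relevant one with positive probability. Moreover, $q=p$ for uncorrelated regressors and for $M=2$. In general $q$ and $p$ are different parameters.

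**Algorithm.**

1. Input: data $(\mathbf Y,\mathbf X)$, an estimate $\tilde\beta\ne0$ and a number of draws $B$.
2. Discard the variables with $\tilde\beta_i=0$ and put $\tilde\omega_i=\tilde\beta_i^2\hat\Sigma_{ii}$ for the others.
3. Repeat $B$ times:
   - draw independent exponential variables with rates $\tilde\omega_i$ and sort the regressors in their increasing order;
   - compute the contributions $\Delta_i$ for $(\hat\Sigma,\tilde\beta)$ and divide them by $\tilde\beta'\hat\Sigma\tilde\beta$.
4. Output: the averages $q_i^*$ of the normalized contributions.

Each draw needs one Cholesky factorization. The conditional mean of $q^*$ is $\hat q=q(\hat\Sigma,\tilde\beta)$. Normalized contributions lie in $[0,1]$, so with $K$ retained variables the expected Monte Carlo error in $\ell_1$ is at most $\sum_i(\hat q_i/B)^{1/2}\le(K/B)^{1/2}$.

**Theorem 3.** *Let $\Sigma,\tilde\Sigma\in\mathcal S_s$ be $M\times M$ and let $\|\beta\|,\|\tilde\beta\|\in[1/4,4]$. Put*
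$$d=\|\Sigma-\tilde\Sigma\|+\|\beta-\tilde\beta\|,\qquad \eta=\max_i|\omega_i^{1/2}-\tilde\omega_i^{1/2}|,$$
*where $\tilde\omega_i=\tilde\beta_i^2\tilde\Sigma_{ii}$. Then for every $T\ge2$,*
$$\|q(\Sigma,\beta)-q(\tilde\Sigma,\tilde\beta)\|_1\le C\big(d\log T+\eta\sqrt T+M/T\big).$$

**Corollary 2.** *Let $(\Sigma,\beta)\in\Theta_s$.*

(i) *If $M\log^2n=o(n)$ and $\tilde\beta$ is the least squares estimator, then for deterministic or random $\mathbf X$,*
$$\|\hat q-q\|_1=O_P\big((M\log^2n/n)^{1/3}\big).$$

(ii) *Let $\mathbf X$ be random and $K^2\log M=o(n)$. Assume that $\beta$ and $\tilde\beta$ have at most $K$ nonzero coordinates each and that $\|\tilde\beta-\beta\|=O_P((K\log M/n)^{1/2})$. Then*
$$\|\hat q-q\|_1=O_P\big((K^2\log M/n)^{1/3}\big).$$

In (ii), $M$ may be much larger than $n$. As $M\to\infty$, the suitably tuned lasso has the required rate (Bickel et al., 2009; Raskutti et al., 2010). Keeping only its $K$ largest coordinates at most doubles its error.

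## 5. Conclusions

Weighting an ordering by the fit of all its nested models turns variance decomposition into subset selection. As a result, PMVD needs exponentially many observations in the worst case and is NP-hard to approximate, for any fixed bound $\kappa>1$ on the condition number. Its exclusion property can fail completely at realistic sample sizes, in a design as simple as Example 1.

For well-conditioned designs, the weighted random order method provides exclusion with a nearly linear sample size and polynomial computation. Its numerical performance, and the exact exponent in Theorem 1, remain to be studied.

## Appendix. Proofs

We use standard Gaussian bounds (see, e.g., Vershynin, 2018). If $M/n\to0$, then uniformly over $\Theta_s$,
$$\|\hat\Sigma-\Sigma\|+\|\hat\beta-\beta\|=O_P\big(\sqrt{M/n}\big),\qquad \max_i\big(|\hat\Sigma_{ii}-\Sigma_{ii}|+|\hat\beta_i-\beta_i|\big)=O_P\big(\sqrt{\log n/n}\big).\tag{5}$$

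### A.1. Proof of Lemma 1

Let $Z(A)$ be the sum of $\prod_{k\le|A|}w(A_k)^{-1}$ over the orderings of $A$, with $Z(\emptyset)=1$. Then
$$w(A)Z(A)=\sum_{j\in A}Z(A\setminus\{j\}).$$
Given that $A$ is the set still to be entered, $j$ comes next with probability $Z(A\setminus\{j\})/(w(A)Z(A))$.

Let $\varphi_i(A)$ be the conditional mean contribution of $i\in A$. We show by induction on $|A|$ that $\varphi_i(A)=Z(A\setminus\{i\})/Z(A)$. Conditioning on the next variable gives
$$w(A)Z(A)\varphi_i(A)=Z(A\setminus\{i\})\big[w(A)-w(A\setminus\{i\})\big]+\sum_{j\in A\setminus\{i\}}Z(A\setminus\{i,j\})=w(A)Z(A\setminus\{i\}).$$
Taking $A=[M]$ proves (i). Part (ii) follows from $P_0(r)=\prod_i\beta_i^2/\prod_k\|\beta_{A_k}\|^2$. ∎

### A.2. Proof of Proposition 1

We regard $Q$ as the law of the times $\tau_i$ described in Lemma 1(ii), and write $\mathbf E_0$ for expectation under $P_0$.

*Step 1: the density.* Let $w_0$ be the loss function obtained by setting the proxy coefficients to zero. If $A$ contains $k$ primary regressors, Gaussian conditioning gives
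$$w_0(A)=L\,\psi\big(k/L,\ g(V\setminus A)\big),\qquad \psi(u,g)=\frac u{1+ug}.\tag{6}$$
The set function $g$ is nondecreasing. It is bounded by $C$, since $(1+g(V))^{-1}=\operatorname{var}(\xi\mid\mathbf x_V)\ge1-s$.

We have $|w(A)^{1/2}-w_0(A)^{1/2}|\le\sqrt{2N}$ and $k\le\|\beta_A\|^2\le k+N$. Together with (1), this gives for $k\ge1$
$$\big|\log h(A)+\log\big(1+kg(V\setminus A)/L\big)\big|\le C\sqrt{N/k}.$$
Let $I_k$ be the set of proxies that precede the $k$th primary regressor counted from the end. The $N$ steps at which a proxy enters contribute $O(N)$ to $\sum_j\log h(A_j)$. Therefore
$$-\sum_{j=1}^M\log h(A_j)=G+O(\sqrt{NL}),\qquad G=\sum_{k=1}^L\log\big(1+kg(I_k)/L\big).\tag{7}$$

*Step 2: an upper bound.* Put $T=\log(L/N)$ and $I=\{i\in V:\tau_i\le T\}$. Let $H$ be the number of primary regressors with $\tau_j>T$. Under $P_0$, $H$ is binomial with mean $N$ and is independent of $I$. For $k>H$ we have $I_k\subset I$, so
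$$D:=\sum_{k>H}\log\frac{1+kg(I)/L}{1+kg(I_k)/L}\ge0 .$$
Comparing a Riemann sum with its integral gives $G\le L\Phi(g(I))-D+C(H+1)$. Since $P_0(i\in I)\le Te^{-\lambda_i}$,
$$\mathbf E_0e^{G+D+H+F(I)}\le e^C\,\mathbf E_0e^{(C+1)H}\,(1+T)^N\le e^{C\sqrt{NL}}.\tag{8}$$
Here we used $NT\le\sqrt{NL}$ and enlarged $C$.

*Step 3: a lower bound.* Let $I_*$ minimize $F$. Consider the event that

- $\tau_i\le N/L$ for all $i\in I_*$;
- $\tau_i>T$ for all $i\in V\setminus I_*$;
- at most $4N$ primary times lie outside $(N/L,T]$.

The last condition has probability at least $1/2$ by Markov's inequality. The event therefore has $P_0$-probability at least $\frac12(N/2L)^N\exp(-\sum_{i\in I_*}\lambda_i)$. On it, $I_k=I_*$ for all but $4N$ values of $k$, so $G\ge L\Phi(g(I_*))-CN$. Hence
$$\mathbf E_0e^G\ge\exp\big(-\min F-C\sqrt{NL}\big).$$
Combining this with (7), (8) and Jensen's inequality, we obtain
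$$\mathbf E_Q\big[D+H+F(I)-\min F\big]\le C\sqrt{NL}.\tag{9}$$
This proves the first part of (3).

*Step 4: the shares.* For a fixed ordering, the contributions are the squared coordinates of $\mathbf x'\beta$ in the Gram–Schmidt basis. By the Cauchy–Schwarz inequality, replacing $w$ by $w_0$ changes them by at most $C\sqrt{NL}$ in $\ell_1$. Also $w([M])=L+O(\sqrt{NL})$ and $w([M])\ge(1-s)L$.

Under $w_0$, the primary regressors contribute
$$L\sum_{k=1}^L\Big[\psi\big(\tfrac kL,g(I_k)\big)-\psi\big(\tfrac{k-1}L,g(I_k)\big)\Big].$$
Since $|\partial_u\partial_g\psi|\le2u$, replacing every $g(I_k)$ by $g(I)$ changes this by at most
$$2\sum_k(k/L)\,|g(I)-g(I_k)|\le C(D+H).$$
After the replacement the sum telescopes to $L/(1+g(I))$. The second part of (3) now follows from (9).

Finally, $|\partial_g\psi|\le1$, so under $w_0$ a proxy contributes at most $L$ times the increment of $g$ that it causes. Under the independence assumption, $g(J)=g(J\cap V_0)+g(J\setminus V_0)$ for all $J\subset V$. The increments caused by $V_0$ then add up to $g(V_0)$, which gives (4). ∎

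### A.3. Proof of Theorem 1

We first bound the derivative of $p$ along a segment in the parameter space. Derivatives are denoted by dots. At a point with $\Sigma\in\mathcal S_s$ and all $\beta_i\neq0$, we claim that
$$\|\dot p\|_1\le CM^{3/2}(2.7\kappa)^{2M}\big(\|\dot\Sigma\|+\|\dot\beta\|/\|\beta\|\big).\tag{10}$$

Relabel the variables so that $b_i=\beta_i^2$ is nondecreasing, and put $\ell_k=\dot w(A_k)/w(A_k)$. The minimum formula for $w$ and the inequality $\|\beta_{A_k}\|^2\ge b_k$ give
$$|\ell_k|\le C\big(\|\dot\Sigma\|+\|\dot\beta\|b_k^{-1/2}\big).\tag{11}$$
Let $f_i$ be the indicator that $x_i$ enters first; it is a function of $A_{M-1}$. By Lemma 1(i),
$$\dot p_i=-\sum_{k=1}^{M-1}\operatorname{cov}_Q(f_i,\ell_k).$$

Take two independent orderings, marking the second with a star. Then
$$2\operatorname{cov}_Q(f_i,\ell_k)=\mathbf E(f_i-f_i^*)(\ell_k-\ell_k^*).$$
We use path switching, as in Karlin and McGregor (1959). If $A_j=A_j^*$ for some $j\in[k,M-1]$, take the largest such $j$ and exchange the last $j$ entries of the two orderings. This involution preserves $Q\otimes Q$ and reverses the sign of the product. Hence only the event
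$$\mathcal E_k=\{A_j\ne A_j^*\text{ for all }k\le j<M\}$$
contributes, and
$$\sum_i|\operatorname{cov}_Q(f_i,\ell_k)|\le2\max|\ell_k|\;(Q\otimes Q)(\mathcal E_k).\tag{12}$$

By (1) and Lemma 1(ii), $Q\le\kappa^MP_0$. Under $P_0$ write $\tau_i=\zeta_i/b_i$ with standard exponential $\zeta_i$. Attach to $i$ the interval with endpoints $\log b_i$ and $-\log\tau_i$, which has length $|\log\zeta_i|$. If $A_j\ne\{1,\dots,j\}$, there are $i\le j<l$ with $\tau_i<\tau_l$. The intervals of $i$ and $l$ then cover $[\log b_j,\log b_{j+1}]$.

On $\mathcal E_k$ this happens for every $j\in[k,M-1]$ in at least one of the two orderings. The $2M$ intervals therefore have total length at least $\log(b_M/b_k)$. Since
$$\mathbf Ee^{|\log\zeta_1|/2}\le\mathbf E\zeta_1^{-1/2}+\mathbf E\zeta_1^{1/2}=\tfrac32\sqrt\pi<2.7,$$
Markov's inequality gives
$$(Q\otimes Q)(\mathcal E_k)\le(2.7\kappa)^{2M}(b_k/b_M)^{1/2}.$$
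Together with (11), (12) and $b_M\ge\|\beta\|^2/M$, this proves (10).

Next consider a point at which exactly one coefficient $\beta_i$ vanishes. Multiplying all weights in (2) by $w(\{i\})$ shows that $Q$ extends continuously to this point and puts $x_i$ last, so $p_i=0$. A generic segment meets the coordinate hyperplanes one at a time, and (10) can be integrated along it. By density, $p$ has a unique locally Lipschitz extension to all $\beta\ne0$. This extension satisfies exclusion and the integrated form of (10).

*Part (ii).* We may assume $n\ge(3\kappa)^{4M}$, since otherwise the bound is trivial. Then $M/n\to0$. Choose $s_1>s$ with $(1+s_1)/(1-s_1)=1.1\kappa$. By (5), with probability tending to one the segment from $(\Sigma,\beta)$ to $(\hat\Sigma,\hat\beta)$ has its matrices in $\mathcal S_{s_1}$ and its coefficient norms at least $1/4$. Hence
$$\|\hat p-p\|_1=O_P\big(M^2(2.97\kappa)^{2M}n^{-1/2}\big),$$
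which implies (ii).

*Part (i).* The assumption forces $M\to\infty$. Choose $c$ with $\limsup M^{-1}\log n<c<\theta(s)$. In the design of Example 1, give the primary regressors the coefficients $L^{-1/2}$, and compare
$$\beta_1=0\qquad\text{with}\qquad\beta_1=L^{-1/2}e^{-cL/2}.$$
In the first case $p_1=0$. In the second, $F(\emptyset)-F(\{1\})=(\theta(s)-c)L$. By (3), $P(I=\emptyset)\to0$ and $p_1\to s^2$.

For either type of design, the Kullback–Leibler divergence between the two laws of the data is $ne^{-cL}/(2L)\to0$. Their total variation distance thus tends to zero, and the two risks of any estimator add up to at least $s^2-o(1)$. ∎

### A.4. Proof of Corollary 1

Put $\beta^\circ=(\hat\beta_1,L^{-1/2},\dots,L^{-1/2})'$. Let $w^\circ,p^\circ$ correspond to $(\Sigma,\beta^\circ)$, and let $\hat w$ correspond to $(\hat\Sigma,\hat\beta)$.

If $A$ contains a primary regressor, then $\|\beta^\circ_A\|\ge L^{-1/2}$. If $A=\{1\}$, then $\beta^\circ_A=\hat\beta_A$. Thus (5) gives $\hat w(A)/w^\circ(A)=1+O_P(M/\sqrt n)$ uniformly over nonempty $A$. The probabilities of all orderings then agree up to a factor $1+O_P(M^2/\sqrt n)$, and Lemma 1(i) yields $\|\hat p-p^\circ\|_1\to0$ in probability.

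Since $\sqrt n\hat\beta_1$ has a nondegenerate normal limit,
$$\lambda_1=-\log(L\hat\beta_1^2)=\log n-\log L+O_P(1).$$
In particular $\lambda_1\ge0$ with probability tending to one. Proposition 1 gives $p_1^\circ\to s^2$ in case (i) and $p_1^\circ\to0$ in case (ii). By symmetry, $p^\circ_j\le1/L$ for $j>1$. ∎

### A.5. Proof of Theorem 2

We use the following consequence of the PCP theorem (Arora et al., 1998) and the linear-size reductions of Papadimitriou and Yannakakis (1991). There are constants $d_0$ and $0<\alpha_1<\alpha_2<1$ with this property. For graphs with $N_0$ vertices, maximal degree at most $d_0$ and independence number $\alpha$, it is NP-hard to distinguish $\alpha\ge\alpha_2N_0$ from $\alpha\le\alpha_1N_0$. Under the hypothesis in (iii), this cannot be done in time $2^{o(N_0)}$. Adding $O(\sqrt{N_0})$ isolated vertices and adjusting the constants, we may assume that $N_0$ is a square.

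*Construction.* Fix a rational $\rho\in(0,s)$ with $\rho^2\ge s^2-\epsilon/2$; for part (ii), take $\epsilon=s^2/4$. Put $\mu=\rho^2/(1-\rho^2)$. We then choose, in this order, small positive rationals $\nu$ and $\gamma$ and a large integer $l$. None depends on the graph. Constants below may depend on $s$, $\epsilon$ and $\nu$, but not on $\gamma$ or $l$.

Let $V_0$ be the vertex set and $\mathbf A$ the adjacency matrix. Put $L=l^2N_0$ and $U=L\gamma^2/N_0$. Introduce one proxy for each vertex, with
$$a_i=\gamma/\sqrt{N_0},\qquad\Psi=\mathbf I+\nu\mathbf A,\qquad\lambda_i=(1-\nu/2)U/2 .$$
For part (i), add the proxy $x_1=\rho\xi+z_1$, where $z_1$ is independent of the other noise terms and has variance $1-\rho^2$. Set
$$\lambda_1=L\Phi(\mu)-\nu L\gamma^2(\alpha_1+\alpha_2)/8,$$
which is positive for small $\gamma$.

The covariance matrix is rational, and $\|\Sigma-\mathbf I\|\le\rho+4\gamma+\nu d_0\le s$ for small $\nu$ and $\gamma$. We round each proxy coefficient to a power of two not exceeding $1$. This changes each $\lambda_i$ by $O(1)$ and $F$ by $O(N_0)$, which is absorbed in the error $O(L/l)$ of (3). The construction takes polynomial time and has $M\le(l^2+2)N_0$. Hence (iii) follows from the proofs of (i) and (ii).

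*The selection criterion.* For $J\subset V_0$ we have $g(J)=\gamma^2f(J)/N_0$, where $f(J)=\mathbf 1'\Psi_{JJ}^{-1}\mathbf 1$. Add to $J$ a vertex whose $j$ neighbours in $J$ have indicator vector $v$. Then $f$ increases by
$$\frac{(1-\nu v'\Psi_{JJ}^{-1}\mathbf 1)^2}{1-\nu^2v'\Psi_{JJ}^{-1}v}.$$
This equals $1$ when $j=0$. By the Neumann series, it differs from $1-2\nu j$ by at most $\nu^2$ times a constant depending only on $d_0$. For small $\nu$ it is therefore at most $1-\nu$ whenever $j\ge1$.

Let $\alpha(J)$ be the independence number of the subgraph induced by $J$. Building $J$ from one of its largest independent subsets gives
$$f(J)\le\alpha(J)+(1-\nu)(|J|-\alpha(J))\le|J|.$$
Consequently
$$e(J):=\tfrac\nu2\alpha+(1-\tfrac\nu2)|J|-f(J)\ \ge\ \tfrac\nu2\big(\alpha-\alpha(J)\big)+\tfrac\nu2\big(|J|-\alpha(J)\big)\ \ge\ \tfrac\nu2\big||J|-\alpha\big|.$$
Also $e(J)=0$ when $J$ is a largest independent set. Since $f(J)-\alpha=(1-\nu/2)(|J|-\alpha)-e(J)$, we get
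$$|f(J)-\alpha|\le2e(J)/\nu.\tag{13}$$
As $\Phi(x)=x/2+O(x^2)$ and $g(J)\le\gamma^2$,
$$F(J)=\tfrac12Ue(J)-\tfrac14\nu U\alpha+O(L\gamma^4),\qquad J\subset V_0.\tag{14}$$

*Part (ii).* Here $V=V_0$. By (3) and (14), $U\,\mathbf Ee(I)\le CL(\gamma^4+1/l)$. Then (3) and (13) give
$$p(V_0)=\gamma^2\alpha/N_0+O(\gamma^4+1/l).$$
Choose $\gamma$ and then $l$ so that the remainder is at most $\gamma^2(\alpha_2-\alpha_1)/8$. An approximation of $p$ within $\epsilon_0=\gamma^2(\alpha_2-\alpha_1)/4$ then decides the graph problem. Since $U=l^2\gamma^2$ does not depend on the graph, all coefficients are within a constant factor of one another.

*Part (i).* The function $\Phi$ is strictly concave and $\Phi'(0)=1/2$. We may thus take $\nu$ so small that $\Phi'(\mu)\le(1-\nu/2)/2$. For $J\subset V_0$, concavity and $f(J)\le|J|$ give
$$F(J\cup\{1\})\ge\lambda_1-L\Phi(\mu)=-\tfrac18\nu L\gamma^2(\alpha_1+\alpha_2),$$
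with equality for $J=\emptyset$. By (14), the minimum of $F$ over sets not containing $1$ is
$$-\tfrac14\nu L\gamma^2\alpha/N_0+O(L\gamma^4).$$
For small $\gamma$, the two minima differ by at least $\nu L\gamma^2(\alpha_2-\alpha_1)/16$. The second is smaller if $\alpha\ge\alpha_2N_0$, and the first is smaller if $\alpha\le\alpha_1N_0$.

By (3) and Markov's inequality, $I$ belongs to the family with the larger minimum with probability at most $C/(\gamma^2l)$. Hence (3) and (4) yield
$$p_1\le\gamma^2+\frac C{\gamma^2l}\quad\text{if }\alpha\ge\alpha_2N_0,\qquad\qquad p_1\ge\rho^2-\gamma^2-\frac C{\gamma^2l}\quad\text{if }\alpha\le\alpha_1N_0 .$$
It remains to take $\gamma^2\le\epsilon/4$ and then $l$ so large that $C/(\gamma^2l)\le\epsilon/4$. ∎

### A.6. Proof of Theorem 3

Put $u=\Sigma\beta$, and let $R(m)=u_m'\Sigma_{mm}^{-1}u_m$ be the variance explained by a model $m$. Let $\bar R$ be its multilinear extension (Owen, 1972). Thus $\bar R(\pi)$ is the mean of $R(m)$ when each $i$ belongs to $m$ independently with probability $\pi_i$. Let $\bar R_\sim$ be the analogous function for $(\tilde\Sigma,\tilde\beta)$. We claim that on $[0,1]^M$,
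$$\|\nabla\bar R\|_1\le C,\qquad\|\nabla\bar R-\nabla\bar R_\sim\|_1\le Cd,\qquad\|\nabla\bar R(\pi)-\nabla\bar R(\tilde\pi)\|_1\le C\|\pi-\tilde\pi\|_\infty.\tag{15}$$

Fix $m$ and let $A=[M]\setminus m$. Sweeping on $m$ (Goodnight, 1979) produces
$$W=\begin{pmatrix}-\Sigma_{mm}^{-1}&\Sigma_{mm}^{-1}\Sigma_{mA}\\ \Sigma_{Am}\Sigma_{mm}^{-1}&\Sigma_{AA}-\Sigma_{Am}\Sigma_{mm}^{-1}\Sigma_{mA}\end{pmatrix},\qquad v=\begin{pmatrix}\Sigma_{mm}^{-1}u_m\\ u_A-\Sigma_{Am}\Sigma_{mm}^{-1}u_m\end{pmatrix}.$$
Adding and deleting a variable use the same Schur complement update. Hence, with $\triangle$ denoting symmetric difference,
$$R(m\triangle J)-R(m)=v_J'W_{JJ}^{-1}v_J,\qquad|J|\le2 .$$
We have $\|W\|,\|v\|\le C$. The two diagonal blocks of $W$ are uniformly definite and of opposite signs. Therefore $|W_{ii}|$ and the absolute values of all principal minors of order two are at least $1/C$.

The first difference of $R$ in coordinate $i$ is $v_i^2/|W_{ii}|$. Both $v$ and $W$ are Lipschitz in $(\Sigma,\beta)$ with constant $C$. Averaging over $m$ gives the first two bounds in (15).

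Let $\sigma_i=-1$ for $i\in m$ and $\sigma_i=1$ otherwise. Inverting a $2\times2$ matrix shows that the mixed second difference in $i\ne j$ is
$$-2\sigma_i\sigma_j\frac{W_{ij}v_iv_j}{W_{ii}W_{jj}}+O\big(W_{ij}^2(v_i^2+v_j^2)\big).$$
Multiply this by $y_iz_j$, where $\|y\|_\infty,\|z\|_\infty\le1$, and sum over $i\ne j$. The main terms give at most $C\|W-\operatorname{diag}W\|\,\|v\|^2$, and the remainders at most $C\|W\|^2\|v\|^2$. The Hessian of $\bar R$ is an average of these second differences, so it is bounded by $C$ as a map from $\ell_\infty$ to $\ell_1$. This proves (15).

Now generate the ordering by independent exponential times with rates $\omega_i$, and put $\pi_i(t)=1-e^{-\omega_it}$. Then
$$\mathbf E\big[\Delta_i\mathbf 1\{\tau_i\le T\}\big]=\int_0^T\omega_ie^{-\omega_it}\,\partial_i\bar R(\pi(t))\,dt .\tag{16}$$
Differentiation with respect to $\omega_i^{1/2}$ gives
$$|\omega_ie^{-\omega_it}-\tilde\omega_ie^{-\tilde\omega_it}|\le C\eta/\sqrt t,\qquad\|\pi(t)-\tilde\pi(t)\|_\infty\le C\eta\sqrt t .$$
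Also $\omega_ie^{-\omega_it}\le\min(C,1/t)$. By (15), the vectors of integrands in (16) for the two parameter pairs differ in $\ell_1$ by at most
$$C\big(\eta/\sqrt t+d\min(1,1/t)\big).$$
The integrals thus differ by at most $C(\eta\sqrt T+d\log T)$.

By (1), the variables entering after time $T$ have total mean contribution at most
$$2\sum_i\beta_i^2e^{-\omega_iT}\le CM/T,$$
and the same holds for the second pair. Finally, the two normalizing constants are at least $1/C$ and differ by at most $Cd$. ∎

### A.7. Proof of Corollary 2

In both parts we apply Theorem 3 with a fixed $s_1\in(s,1)$. Its assumptions hold with probability tending to one.

(i) Put $\delta=(M\log^2n/n)^{1/3}$ and $T=M/\delta$, so that $2\le T\le n$ eventually. By (5), $d=O_P(\sqrt{M/n})$ and $\eta=O_P(\sqrt{\log n/n})$. All three terms of the bound are $O_P(\delta)$.

(ii) Both decompositions depend only on the variables in the union of the two supports, which has at most $2K$ elements. Gaussian concentration and a union bound give
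$$\max_{|m|\le2K}\|\hat\Sigma_{mm}-\Sigma_{mm}\|=O_P\big(\sqrt{K\log M/n}\big).$$
On that union, $d$ and $\eta$ are therefore $O_P(\sqrt{K\log M/n})$. Put $\delta=(K^2\log M/n)^{1/3}$ and $T=K/\delta$. Since $\log T\le\sqrt T$, Theorem 3 in dimension at most $2K$ gives the bound $O_P(\delta)$. ∎
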